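# ONLINE RECONFIGURATION OF PARALLEL OPTICAL SWITCHES: VIZING'S THEOREM WITH A CONSTANT NUMBER OF SWAPS PER EDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An optical switch holds a matching, and any change to this matching can stall the whole switch. When several switches run in parallel, how many of them must be stalled to add one bidirectional circuit? We show that a constant number suffices if the switches outnumber the circuits at every node. In graph terms, any $(\Delta+1)$-edge-coloring of all but one edge of a simple graph of maximum degree $\Delta$ can be completed by changing $O(1)$ color classes. Vizing's argument may change $\Theta(\Delta)$ of them. Our constant is large, but with $\Delta+4$ colors five classes suffice. As a consequence, we determine the competitive ratio of online reconfiguration on $n$ nodes with $b+s$ switches against an optimum with $b$ switches, for $1\le s\le b\le n/8$. It is $\Theta(nb/s)$ for deterministic and $\Theta(n\log(2b/s))$ for randomized algorithms, and both bounds are attained in polynomial time.

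## 1 INTRODUCTION

Hybrid data center networks carry heavy traffic on optical circuits and leave the rest to a slower electrical network. Anonymous (2027) models such a network by one optical switch holding a matching on $n$ nodes. A request outside the matching costs 1, and a reconfiguration costs $\alpha$. The optimal competitive ratio in this model is $\Theta(n)$.

Two features of the model matter here. The reconfiguration cost is *flat*: it does not depend on how many circuits change. Also, circuits are *bidirectional*, so the graph of circuits need not be bipartite.

With several parallel switches, these features interact. The circuits form an edge-colored graph with one color per switch. To make room for a new circuit, old circuits may have to move between switches. The price is the number of *color classes* that change, however many edges are recolored.

### 1.1 THE CRUX OF PARALLEL SWITCHES: HOW MANY TO DISTURB

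In a bipartite graph, one alternating path makes room for a new edge, so two switches suffice (König, 1916). In a general simple graph of maximum degree $\Delta$, Vizing (1964) shows that there is room with $\Delta+1$ colors. His proof, however, rotates a *fan* of up to $\Delta$ edges, all of different colors. One new circuit can then stall the entire interconnect.

This leads to our question: *With only $\Delta+1$ switches, can a circuit always be added by reconfiguring a bounded number of them?*

### 1.2 CONTRIBUTIONS

Our main result is that it can (Theorem 4). An absolute constant number of Kempe swaps and single-edge operations completes any $(\Delta+1)$-edge-coloring of a simple graph that lacks one edge. We know of no earlier bound $o(\Delta)$ on the number of changed classes, even for $\Delta+O(1)$ colors. For $\Delta+4$ colors we give a short argument that changes at most five classes (Theorem 3).

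We apply this to the online problem with $1\le s\le b$ spare switches. We obtain polynomial-time algorithms with ratios $O(nb/s)$ and, with randomization, $O(n\log(2b/s))$ (Theorem 1). For one spare switch, this is a factor of order $b$ better than the bound obtained from Vizing's fans. Both ratios are optimal when $n\ge 8b$ (Theorem 2). Without a spare switch, efficient algorithms with polynomial guarantees do not exist even for $b=3$, unless NP = RP (Proposition 1).

### 1.3 CHALLENGE

A long fan has to be shortcut, and the natural tool is a Kempe swap. But a swap can run through the center of the fan and merely rename its colors. We show that if all short recolorings fail, then the uncolored edge lies next to a near-clique on about $\Delta$ vertices. We orient the edges of this near-clique by the direction in which certain Kempe chains cross them. A constant number of swaps then extends the fan to a vertex whose out-degree is smaller by $\Omega(\Delta)$. This can happen only a constant number of times.

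## 2 MODEL

There are $n$ nodes and several switches, each holding a matching on the nodes, initially empty. Requests are pairs of nodes and arrive one at a time. The costs are:

1. A request costs 0 if some switch holds the pair.
2. Any other request costs 1.
3. After a request, the matching of any switch may be replaced at cost $\alpha>1$ per switch.

With one switch, this is the model of Anonymous (2027).

**Competitive Analysis.** The offline optimum OPT has $b\le n$ switches. The online algorithm ALG has $b+s$. It is $c$-competitive if $\mathbb E[\mathrm{ALG}_\sigma]\le c\cdot \mathrm{OPT}_\sigma+c_0$ for every fixed request sequence $\sigma$, where $c_0$ does not depend on $\sigma$.

**Preliminaries and Notation.** Graphs are simple. Colorings are proper, possibly partial, edge colorings with $k$ colors. A vertex *misses* a color if none of its edges has that color. We write $c(x)$ for the neighbor joined to $x$ by the edge of color $c$.

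A *$(c,d)$-chain* is a component of the spanning subgraph formed by the edges colored $c$ or $d$. A vertex that misses $c$ or $d$ is an end of its chain. A *move* is one of the following:

- swapping the two colors on a chain;
- uncoloring an edge;
- giving an uncolored edge a color missing at both its ends.

Recoloring an edge with a color missing at both its ends is a swap. A move *involves* at most two colors, and it changes the missing colors of at most two vertices.

## 3 ONLINE ALGORITHMS WITH SPARE SWITCHES

This section derives the online bounds from Theorem 4. The proofs are in Appendices A.1–A.3.

The algorithm SPARE selects circuits by running a paging algorithm at every node, as in Cohen et al. (1999) and Bienkowski et al. (2022). As in Sadeh & Kaplan (2023), a recoloring routine then assigns the circuits to switches.

**Algorithm 1** (SPARE)

> Each node runs a demand-paging algorithm with cache size $b+s-1$ on the pairs containing it. Let $H$ be the graph of pairs cached at both ends. Maintain a $(b+s)$-coloring of $H$ such that switch $i$ holds at least the edges of color $i$.
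>
> After every $\lceil\alpha\rceil$-th request to a pair $e$:
> 1. Pass $e$ to the paging algorithms at its two ends.
> 2. Delete evicted pairs from $H$, without touching any switch.
> 3. If $e$ is new in $H$, complete the coloring by Theorem 4, and set the switch of each involved color to its new class.

**Theorem 1.** *For $1\le s\le b$,* SPARE *is $O(nb/s)$-competitive with LRU paging, and $O(n\log(2b/s))$-competitive with randomized marking. It takes polynomial time per request.*

**Theorem 2.** *For $1\le s\le b\le n/8$ and every $\alpha>1$, every deterministic algorithm has ratio $\Omega(nb/s)$, and every randomized algorithm has ratio $\Omega(n\log(2b/s))$.*

**Proposition 1.** *Let $s=0$, $b=3$ and $\alpha=2$. Unless NP = RP, no randomized polynomial-time algorithm has ratio and additive term both polynomial in $n$.*

## 4 FIVE SWITCHES WITH FOUR EXTRA COLORS

We begin with an easier case, which shows how to avoid fans. We find one color that can be freed at both ends of the uncolored edge by two independent recolorings.

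**Theorem 3.** *If $k\ge\Delta(G)+4$, any $k$-coloring of $G-uv$ can be turned into a $k$-coloring of $G$ by changing at most five color classes.*

*Proof.* Let $U$ and $V$ be the sets of colors missing at $u$ and $v$. We may assume that they are disjoint. We may also assume that for all $c\in U$ and $d\in V$, the $(c,d)$-chain from $u$ ends at $v$, since otherwise one swap suffices. Let $L$ be the set of remaining colors, and fix $a\in U$ and $h\in V$.

Let $q\ne v$ be a neighbor of $u$. Call a color $\gamma\neq h$ missing at $q$ *good* if $\gamma=a$ or the $(a,\gamma)$-chain from $q$ avoids $u$. Given a good color, we can make $q$ miss $a$ and then recolor $uq$ with $a$.

If $\gamma\ne h$ is missing at $q$ and is not good, then the $(a,\gamma)$-chain from $u$ ends at $q$. So $\gamma\in L$, and $\gamma$ determines $q$. Call $q$ *poor* if it has at most one good color. Every vertex misses at least four colors, so at most $|L|/2$ neighbors are poor.

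If $h(u)$ has a good color, we free $h$ at $u$ and give it to $uv$. Otherwise $h(u)$ is poor, so $c(u)$ is poor for fewer than $|L|/2$ colors $c\in L$. The same argument applies at $v$, with $a$ and $h$ exchanged.

Hence there is $c\in L$ such that neither $c(u)$ nor $c(v)$ is poor. Choose distinct good colors $\gamma$ for $c(u)$ and $\gamma'$ for $c(v)$. The sets $\{a,\gamma\}$ and $\{h,\gamma'\}$ are disjoint and avoid $c$. So we can free $c$ at both $u$ and $v$, and give it to $uv$. □

For $s\ge4$, SPARE can therefore use caches of size $b+s-4$. It then achieves the bounds of Theorem 1 with at most five reconfigurations per request.

## 5 A CONSTANT NUMBER OF SWITCHES WITH ONE EXTRA COLOR

We now turn to the main result.

**Theorem 4 (Vizing's theorem in $O(1)$ moves).** *There is an absolute constant $K$ with the following property. If $G$ is a finite simple graph, $e$ is an edge of $G$ and $k\ge\Delta(G)+1$, then any $k$-coloring of $G-e$ can be turned into a $k$-coloring of $G$ by at most $K$ moves. In particular, at most $2K$ color classes change.*

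The moves can be found in polynomial time by exhaustive search. The proof occupies the rest of this section, with Lemmas 1–4 proved in Appendices A.4–A.7.

**Setup.** Fix a sufficiently large integer $t$, put $K=t^4$, and suppose that there is a counterexample. Constants hidden in $O(\cdot)$ do not depend on $t$.

At every vertex of degree less than $k-1$, attach a new leaf by an edge of a missing color. Repeat this, also at the new vertices, to obtain a $(k-1)$-regular graph, possibly infinite. The new edges are bridges, so each move restricts to at most one move in $G$. Thus we still have a counterexample.

A *state* is a coloring with exactly one uncolored edge, reached from the initial coloring by $O(t)$ moves. No state can be completed by $K/2$ further moves. The ends of the uncolored edge miss two colors each. Every other vertex $p$ misses one color $m(p)$.

**Definition 1 (Fan).** *Let $uv$ be uncolored, where $u$ misses $a,a'$ and $v$ misses $\beta_*,\beta_0$. A* fan *is a sequence $v=x_0,x_1,\dots,x_r$ of distinct neighbors of $u$ in which $ux_{i+1}$ has color $\beta_i$, where $\beta_i=m(x_i)$ for $i\ge1$. The* fan colors *are $a,a',\beta_*,\beta_0,\dots,\beta_r$. All other colors are* outer*, and so are all vertices other than $u,x_0,\dots,x_r$.*

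To *shift to $x_i$* is to give $ux_j$ the color $\beta_j$ for all $j<i$, leaving $ux_i$ uncolored. This takes $2i$ moves, after which $x_i,\dots,x_r$ is a fan. The first lemma is Vizing's argument.

**Lemma 1.** *In any state, every fan with $r\le K/10$ has the following properties.*

1. *The fan colors are distinct, and the fan extends to $x_{r+1}=\beta_r(u)$.*
2. *If $u$ misses $h$ and $x_i$ misses $\beta$, the $(h,\beta)$-chain from $u$ ends at $x_i$.*
3. *If $r\ge1$, the $(\beta_*,\beta_r)$-chain from $v$ ends at $x_r$.*

In particular $k=\Omega(t^4)$. We use three consequences of the lemma throughout. In each, $h$ is a color missing at $u$.

**Safe swaps.** A swap on an $(h,\gamma)$-chain that avoids $u$ is *safe*. It changes no edge at $u$. By Lemma 1(2), it changes no missing color of $u,x_0,\dots,x_r$.

**Free vertices.** An outer vertex $q$ is *$h$-tied* if $m(q)\ne h$ and the $(h,m(q))$-chain from $u$ ends at $q$. Otherwise it is *$h$-free*, and at most one safe swap makes it miss $h$. An outer vertex that misses a fan color is $h$-free. Of two outer vertices that miss the same color, at least one is $h$-free.

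**Pulls.** Let $q$ be an outer vertex missing $h$, and let $pq$ have color $c$. Suppose that $p$ is $h$-tied or is some $x_i$, and that $p$ misses $\mu$. The $(h,\mu)$-chain from $u$ ends at $p$, so the one from $q$ is safe. Swap the latter and recolor $pq$ with $\mu$. We say that we *pull $q$ into $p$*.

Afterwards $p$ and $q$ both miss $c$. Only $h,\mu,c$ were involved, and class $c$ has only lost the edge $pq$. For $p=x_i$ we take $\mu=\beta_i$ unless stated otherwise, and then $x_0,\dots,x_i$ remains a fan. To pull $q$ into $u$, we simply recolor $uq$ with $h$.

**Lemma 2 (Near-clique).** *Consider the initial state with a fan $x_0,\dots,x_t$. There are $\varepsilon=\Theta(t^{-1/2})$ and a set $X$ of outer vertices with distinct missing colors such that $(1-\varepsilon)k\le|X|\le k$. Moreover, every vertex of $X$, and at least two of $x_1,\dots,x_t$, have at least $(1-\varepsilon)k$ neighbors in $X$.*

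Fix this set $X$. A vertex is *central* if it has at least $(1-3\varepsilon)k$ neighbors in $X$. This property does not depend on the coloring.

Let $y_d$ be the vertex of $X$ that initially misses $d$, if there is one. Given a state and a fan, a color $d$ is *fresh* if $y_d$ exists, $d$ is outer, and no move so far has involved $d$. Then $y_d$ is outer and still misses $d$, and we call $y_d$ fresh too. All but $\varepsilon k+O(t)$ colors are fresh, and so are all but $O(t)$ vertices of $X$.

A sequence of moves is *quiet* if it changes no edge at $u$, changes no missing color of $u,x_0,\dots,x_r$, and involves no fan color other than $a$.

**Lemma 3 (Spreading).** *Consider a state and a fan with $O(t)$ vertices, ending at $x$. Suppose that a central outer vertex misses $a$. After at most three quiet moves, there is a set $R$ of at least $(1/2-O(\varepsilon))k$ fresh vertices with the following property. Each $q\in R$ can be made to miss $a$ by at most three quiet moves that do not involve the colors of $qu$ and $qx$, where these edges exist.*

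**Definition 2 (Position).** *A* position *is a state with a fan of $O(t)$ vertices in which $u$ is central, the last fan vertex is central, and some central outer vertex misses $a$.*

**Lemma 4.** *A position exists.*

**Definition 3 (Orientation).** *The* test colors *are $a'$, with root $u$, and $\beta_*$, with root $v$. Let $h$ be a test color, and let $wp$ have color $d\ne h$. We write $w\to_h p$ if the $(h,d)$-chain, followed from the root of $h$, crosses this edge from $w$ to $p$. Let $D_h(w)=\{p\in X: w\to_h p\}$.*

No edge is oriented both ways. The orientation of $wp$ depends only on the classes $h$ and $d$. Hence $O(1)$ moves that do not involve $h$ change $|D_h(w)|$ by $O(1)$.

**Lemma 5 (Descent).** *Consider a position whose fan ends at $x$, and let $h,h'$ be its test colors, in either order. Then $O(1)$ moves lead to a position with the same test colors, in which the fan is extended by a vertex $w$, and*
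$$|D_{h'}(w)|\le |D_h(x)|-k/10 .$$
*Here the left side refers to the new position and the right side to the old one.*

*Proof.* Apply Lemma 3, and call the resulting state $\psi$. Colors, orientations and freshness refer to $\psi$ unless stated otherwise. Put $P=D_h(x)$.

*Step 1: a test for membership in $P$.* Let $p$ be fresh, and let $xp$ have a fresh color $g$. Suppose that $O(1)$ moves, involving neither $h$ nor $g$, keep $x_0,\dots,x$ a fan and make $p$ miss a color missing at $u$. We claim that $p\in P$.

If $x$ is the root of $h$, this is immediate. Otherwise, perform the moves and pull $p$ into $x$, so that $x$ misses $g$. By Lemma 1, the $(h,g)$-chain from the root now ends at $x$. The classes $h$ and $g$ differ from those of $\psi$ only in the edge $xp$. So in $\psi$ this chain continues from $x$ to $p$, as claimed.

*Step 2: candidates for $w$.* Call a fresh vertex *reachable* if $O(1)$ moves, involving neither test color and keeping $x_0,\dots,x$ a fan, make it miss a color missing at $u$. Every vertex of $R$ is reachable.

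For $z\in\{u,x\}$, let $\Gamma_z$ be the set of fresh colors on edges from $z$ to $R$. Since $z$ is central, $|\Gamma_z|\ge(1/2-O(\varepsilon))k$.

If $g\in\Gamma_z$, then $y_g$ is reachable. Indeed, make $g(z)$ miss $a$ without involving $g$, and pull it into $z$. Now $y_g$ misses the fan color $g$. If $z=u$ we are done, and if $z=x$ a safe swap makes $y_g$ miss $a$.

Let $Z$ be the set of reachable vertices of the form $g(u)$ with $g\in\Gamma_x$. We claim that
$$|Z|\ge(1/4-O(\varepsilon))k. \tag{1}$$
This is clear if $|\Gamma_u\cap\Gamma_x|\ge k/4$, because $g(u)\in R$ for $g\in\Gamma_u$. Otherwise $|\Gamma_u\cup\Gamma_x|\ge(3/4-O(\varepsilon))k$, and at least this many vertices of $X$ are reachable. As $u$ is central, at least $(1/2-O(\varepsilon))k$ vertices of $X$ have the form $g(u)$ with $g\in\Gamma_x$. Now (1) follows from $|X|\le k$.

*Step 3: comparing the two orientations.* We show the following.

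> (∗) For each $w\in Z$, all but $O(\varepsilon)k$ vertices $p\in X$ satisfy $p\to_{h'}w$ or $p\in P$.

Fix moves showing that $w$ is reachable. Let $a^*$ be the color that $w$ and $u$ both miss afterwards. All but $O(\varepsilon)k$ vertices $p\in X$ satisfy these conditions:

- $p$ is fresh and adjacent to both $w$ and $x$;
- the colors $d$ of $wp$ and $g$ of $xp$ are fresh;
- the fixed moves involve none of the three distinct colors $d,g,m(p)$.

Take such a $p$ for which $p\to_{h'}w$ fails, and perform the fixed moves. If $p$ is $a^*$-free, make it miss $a^*$.

Otherwise pull $w$ into $p$, so that $p$ misses $d$. The $(h',d)$-chain from the root of $h'$ does not end at $p$, since in $\psi$ it would continue from $p$ to $w$. Swap the $(h',d)$-chain from $p$. This keeps the fan: no edge $ux_i$ has color $h'$ or $d$, and among $u,x_0,\dots,x$ only the root misses either color. Now $p$ misses the fan color $h'$, so a safe swap makes it miss $a^*$.

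In both cases no move involved $h$ or $g$. Step 1 gives $p\in P$, which proves (∗).

*Step 4: choosing $w$.* Let $Z'=Z\setminus P$. By (∗), every vertex of $Z'$ has at least $|Z'|-O(\varepsilon)k$ in-neighbors in $Z'$ under $\to_{h'}$. The average in-degree within $Z'$ is at most $|Z'|/2$, so $|Z'|=O(\varepsilon)k$.

Choose $w\in Z$ with at most $|Z|/2$ out-neighbors in $Z$. By (∗), all but $O(\varepsilon)k$ vertices of $D_{h'}(w)$ lie in $P$. Using (1),
$$|D_{h'}(w)|\le|P\setminus Z|+\frac{|Z|}2+O(\varepsilon)k\le|P|-\frac k8+O(\varepsilon)k .$$

Write $w=g(u)$ with $g\in\Gamma_x$, and let $q=g(x)\in R$. Note that $q\ne w$. Make $q$ miss $a$ as in Lemma 3, and pull it into $x$. Now $x$ misses $g$, so the fan extends to the central vertex $w$. The central outer vertex $q$ misses the fan color $g$, and a safe swap makes it miss $a$.

We have reached a position. It differs from the old one by $O(1)$ moves that involve no test color. The stated inequality follows for large $t$. □

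*Proof of Theorem 4.* Start from the position given by Lemma 4. Apply Lemma 5 eleven times, alternating the test colors. The size of a subset of $X$ then drops from at most $k$ to a negative number, a contradiction. □

## 6 RELATED WORK

**Online Reconfiguration.** The cost model and the single-switch ratio are due to Anonymous (2027). Connection caching (Cohen et al., 1999) and online $b$-matching (Bienkowski et al., 2022) maintain a graph of bounded degree and pay per edge, without assigning edges to switches. The paging and counting layer of SPARE comes from these works.

The closest model is that of Sadeh & Kaplan (2023), who maintain separate matchings but pay per recolored edge. For bipartite graphs without spare switches, they obtain ratios $O(nb)$ and $O(n\log b)$. The factor $n$ has a different origin there, namely the length of an alternating path, and $2b-1$ matchings remove it. Under flat costs, Theorem 2 shows that it remains even with $2b$ switches.

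**Extending Edge Colorings.** Much work bounds the number of recolored *edges* (Bernshteyn, 2022; Christiansen, 2023; Sadeh & Kaplan, 2026). This number cannot be bounded by a constant (Chang et al., 2018). With $(1+\delta)\Delta$ colors, Duan et al. (2019) work within a random subpalette of size $O(\log n/\delta)$. Vizing's own argument changes $O(1/\delta)$ classes in that regime, since a fan can stop once two of its vertices miss a common color. Neither gives a nontrivial bound for $\Delta+O(1)$ colors.

**Transforming Edge Colorings.** Bonamy et al. (2021) and Narboni (2023) study reachability by Kempe swaps, and likewise pass to regular graphs. Asratian & Casselgren (2025) ask whether optimal colorings are connected by steps that each change boundedly many classes. These questions allow any number of steps, whereas we bound the total. Our pull is modeled on the basic step of Kierstead (1984). The direction in which a chain leaves a vertex set is also used in the theory of Tashkinov trees (Stiebitz et al., 2012).

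## 7 CONCLUSIONS

With one color more than the maximum degree, an edge can be added to a simple graph by changing a bounded number of color classes. This gives the optimal order of the competitive ratio for parallel switches when $1\le s\le b\le n/8$. Our results are theoretical. The constant $K$ is very large, and so is the exponent of the exhaustive search. Theorem 3 is the version suited to implementation. It remains to find the least number of classes that suffices for $\Delta+1$ colors, and to treat multigraphs.

## A DEFERRED PROOFS

### A.1 PROOF OF THEOREM 1

Let $A=\lceil\alpha\rceil$. Split the requests to each pair into consecutive groups of $A$, and call the last request of each complete group *special*. Let $F$ be the total number of page faults.

The graph $H$ has maximum degree at most $b+s-1$, so Theorem 4 applies. A pair enters $H$ only at its own special requests. Hence, if SPARE pays for any request of a complete group, the special request of that group causes a fault. Therefore
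$$\mathrm{SPARE}_\sigma\le(A+2K\alpha)F+An^2 .$$

Suppose that OPT reconfigures $N$ times and pays for $S$ requests. Give each node an offline cache of size $b$ that mirrors the edges of OPT at that node. This takes at most $nN$ fetches in total. A special request not held by OPT takes at most four more, to fetch it and restore the cache at both ends.

For each such request, OPT either paid for its whole group or dropped the pair during the group. So there are at most $S/A+nN/2$ such requests. The total number of offline fetches is thus at most $3nN+4S/A\le 3n\,\mathrm{OPT}_\sigma/\alpha$.

With cache size $\ell$ against offline size $b$, LRU is $\ell/(\ell-b+1)$-competitive (Sleator & Tarjan, 1985). Randomized marking is $O(\log(2\ell/(\ell-b+1)))$-competitive (Young, 1991). Taking $\ell=b+s-1$ gives both bounds. □

### A.2 PROOF OF THEOREM 2

To *sweep* a set of pairs is to request each of them $\lceil\alpha\rceil$ times. An algorithm that lacks one of these pairs at the start of a sweep pays at least $\alpha$ during it. Put $\tau=2(s+1)$. We describe an epoch, which is repeated arbitrarily often.

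*Case $b<16\tau$.* It suffices to prove $\Omega(n)$. Designate $\lfloor n/4\rfloor$ left nodes. Each in turn picks a uniformly random non-left node that has not been picked in this epoch, and this pair is swept. There are at least $n/2\ge4b$ choices, and the algorithm holds at most $2b$ of them. It therefore pays $\Omega(n\alpha)$ per epoch in expectation. OPT pays at most $\alpha$.

*Case $b\ge16\tau$.* Let $m=\lfloor b/4\rfloor$ and $\rho=\lfloor m/\tau\rfloor$. Form as many disjoint blocks as possible, each with $m$ left nodes, $b$ old nodes and $m$ new nodes. There are $\Omega(n)$ left nodes in total. Each left node $x$ starts the epoch with the set $W_x$ of its $b$ edges to the old nodes of its block.

The epoch has $\rho$ rounds. In each round and block, take $\tau$ further matchings from a fixed decomposition of the complete left–new bipartite graph into perfect matchings. Add their edges to the sets $W_x$. Then process each left node $x$ in turn:

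1. Choose $\lceil b/2\rceil$ *candidates* among the old edges of $W_x$. Avoid old nodes that already meet $\tau$ edges discarded in this round. At most $m$ nodes are avoided, and at most $m$ edges at $x$ were discarded earlier, so the choice is possible. Let $F$ be the rest of $W_x$.
2. While more than $\tau$ candidates remain, move one of them to $F$ and sweep $F$.
3. Discard the last $\tau$ candidates from $W_x$.

During step 2, $|W_x|=b+\tau$, so the algorithm lacks at least $\tau-s\ge\tau/2$ edges of $W_x$. If one of them is in $F$, it pays for the next sweep. Otherwise they are all candidates.

Against a deterministic algorithm, move a lacking candidate whenever there is one. Processing $x$ then costs $\Omega(b\alpha)$. Against a randomized algorithm, move a uniformly random candidate. Processing $x$ then costs, in expectation, at least
$$\alpha\sum_{i=\tau+1}^{\lceil b/2\rceil}\frac{\tau}{2i}=\Omega\big(\alpha\tau\log(b/\tau)\big).$$
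An epoch thus costs $\Omega(\alpha nb^2/\tau)$ and $\Omega(\alpha nb\log(b/\tau))$, respectively.

For OPT we use König's theorem: a bipartite graph of maximum degree $d$ is a union of $d$ matchings. The edges discarded in a round have maximum degree at most $\tau$. At the start of the epoch, OPT puts them on $\tau$ switches reserved for that round. The remaining old edges have maximum degree at most $\max(b-\rho\tau,m)=b-\rho\tau$, so they fit on the remaining switches.

At the start of each round, OPT loads the new matchings of the round onto its reserved switches. It serves all requests of the epoch in this way and pays at most $2b\alpha$. Both bounds follow. □

### A.3 PROOF OF PROPOSITION 1

Deciding whether a cubic graph is 3-edge-colorable is NP-complete (Holyer, 1981). Request all its edges in $N$ consecutive passes. If the graph is colorable, OPT pays at most $3\alpha+1$, so the expected online cost is at most some polynomial $p(n)$. For $N=2p(n)+1$, with probability at least $1/2$ some pass costs nothing. The three matchings held during that pass give a 3-edge-coloring. This puts the problem in RP. □

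### A.4 PROOF OF LEMMA 1

We prove (2) by induction on $i$. No color is missing at both $u$ and $x_i$, as otherwise we could shift to $x_i$ and finish.

Suppose that the $(h,\beta)$-chain from $x_i$ does not end at $u$. Then it avoids $u$, and by induction it does not end at an earlier $x_j$. Swapping it keeps $x_0,\dots,x_i$ a fan and makes $x_i$ miss $h$, a contradiction.

A chain from $u$ has at most one other end, so the fan colors are distinct. Hence $\beta_r(u)$ exists and is a new vertex. This proves (1).

If (3) fails, swap the $(\beta_*,\beta_r)$-chain from $x_r$. The fan is kept, and both $v$ and $x_r$ miss $\beta_*$, contradicting (1). □

### A.5 PROOF OF LEMMA 2

The two claims below concern any state with a fan $x_0,\dots,x_t$.

**Claim A.** *Let $c$ be an outer color and let $i<j$. If $q=c(x_i)$ and $q'=c(x_j)$ are outer, they do not miss two distinct fan colors.*

*Proof.* Suppose that they miss fan colors $\gamma\ne\gamma'$. Name the colors missing at $u$ as $h,h'$ so that $\{h,\gamma\}$ and $\{h',\gamma'\}$ are disjoint. Use safe swaps to make $q$ miss $h$ and $q'$ miss $h'$.

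Pull $q'$ into $x_j$. Now $x_j$ misses $c$, and $q$ still misses $h$. Shift to $x_i$, and pull $q$ into $x_i$ using the missing color of $x_i$ other than $\beta_i$. Then $x_i,\dots,x_j$ is a fan in which both $x_i$ and $x_j$ miss $c$. This contradicts Lemma 1. □

Call two outer vertices $y,z$ *linked* if $m(y)\neq m(z)$ and the $(m(y),m(z))$-chain from $y$ ends at $z$. Let $L(y)$ be the set of vertices linked with $y$. Its members miss distinct colors, so $|L(y)|\le k$.

**Claim B.** *Let $c\ne d$ be outer colors and $I\subseteq\{1,\dots,t\}$. Put $p_i=c(x_i)$. Put either $q_i=d(x_i)$ for all $i\in I$, or $q_i=d(p_i)$ for all $i\in I$. Suppose that these $2|I|$ vertices exist, are distinct and outer, and miss neither $c$ nor $d$. Then all but $O(1)$ of them are pairwise linked.*

*Proof.* A *conflict* is either one of these vertices that misses a fan color, or two of them that miss the same color. We first show that there are no 64 disjoint conflicts.

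Suppose otherwise, and keep only the at most 128 indices that occur in them. Choose three *storage colors* among $\beta_0,\dots,\beta_t$ that none of the remaining $p_i,q_i$ misses. An index is *spoiled* once the missing color of $p_i$ or $q_i$ has changed.

We proceed in rounds. In each round, take a conflict with no spoiled index. It contains an $a$-free vertex $z$. Make $z$ miss $a$, and continue as follows.

- If $z$ is $p_i$, or $z=q_i$ in the case $q_i=d(x_i)$, *store* it: use a safe swap to make it miss an unused storage color.
- If $z=q_i$ in the case $q_i=d(p_i)$, and $p_i$ is now $a$-free, make $p_i$ miss $a$ and store it.
- Otherwise pull $z=q_i$ into $p_i$, so that $p_i$ misses $d$.

A round takes at most three moves. It spoils at most six indices, which occur in at most twelve conflicts. So we can run six rounds, stopping early if three vertices are stored. The fan and class $c$ never change, and class $d$ only loses the pulled edges. A storage color is not involved again after its use. Hence the outcome of every round persists.

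At the end, three vertices are stored or four of the $p_i$ miss $d$. In the first case, two stored vertices contradict Claim A, applied with $c$ or $d$. In the second case, one of the four is $a$-free, and we make it miss $a$. At least two still miss $d$, so one of them is $a'$-free, and we make it miss $a'$. This also contradicts Claim A.

Now delete the vertices of a maximal family of disjoint conflicts. The remaining vertices miss distinct outer colors. Suppose that they contain 64 disjoint unlinked pairs $\{y,z\}$. For each pair, swap the $(m(y),m(z))$-chain from $y$. These swaps use disjoint pairs of colors, which avoid $c$, $d$ and the fan colors. They preserve the hypotheses of the claim and create 64 disjoint conflicts, which is impossible. Deleting a maximal family of disjoint unlinked pairs finishes the proof. □

We return to the initial state. Choose indices $i,j\in\{1,\dots,t\}$ and colors $c,d$ independently and uniformly. Since the graph is simple, $c(x_i)$ equals any given vertex with probability at most $1/k$.

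*The fan vertices have almost the same neighborhood.* Take $I=\{1,\dots,t\}$ and $q_l=d(x_l)$. By a union bound, the hypotheses of Claim B fail with probability $O(t^2/k)=O(1/t)$. So $c(x_i)$ and $d(x_j)$ are linked with probability $1-O(1/t)$.

By averaging, some set $X_0=L(y)$ contains $c(x_i)$ with probability $1-O(1/t)$. It follows that $(1-O(1/t))k\le|X_0|\le k$. It also follows that $c(x_i)$ is within total variation distance $O(1/t)$ of a uniform vertex $p\in X_0$. For this uniform vertex,
$$\mathbb E\,|X_0\cap L(p)|\ge(1-O(1/t))k. \tag{2}$$

*This neighborhood is almost a clique.* Now take $q_l=d(p_l)$. Let $I$ consist of the indices $l$ for which $p_l\in X_0$ and $q_l$ exists, is outer and does not miss $c$. Again the hypotheses of Claim B fail with probability $O(t^2/k)$.

We check that $i\in I$ with probability $1-O(1/t)$. The only new event to bound is that $p_i\in X_0$ and $q_i$ is an outer vertex missing $c$. In this event the pair $(p_i,d)$ determines $c=m(q_i)$, and hence $x_i=c(p_i)$. So the event occurs for at most $k^2$ of the $tk^2$ triples $(i,c,d)$.

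Thus $p_i$ and $d(p_i)$ are linked with probability $1-O(1/t)$. Writing $N(p)$ for the neighborhood of a uniform $p\in X_0$, we get
$$\mathbb E\,|N(p)\cap L(p)|\ge(1-O(1/t))k. \tag{3}$$

Since $|L(p)|\le k$, inequalities (2) and (3) give $\mathbb E|N(p)\setminus X_0|=O(k/t)$. We also have $\mathbb E|N(x_i)\setminus X_0|=O(k/t)$. By Markov's inequality, all but an $O(t^{-1/2})$ fraction of $X_0$, and of the $x_i$, have at most $kt^{-1/2}$ neighbors outside $X_0$. Let $X$ consist of the vertices of $X_0$ with this property. The lemma follows. □

### A.6 PROOF OF LEMMA 3

Let $y$ be a central outer vertex missing $a$. Call a color $d$ *usable for $y$* if both $d$ and $p=d(y)$ are fresh. All but $O(\varepsilon)k$ colors are usable.

Fix a usable $d$. If $p$ is $a$-free, put $q(d)=p$. Otherwise pull $y$ into $p$. Then $p$ and $y_d$ are distinct vertices missing $d$, and we let $q(d)$ be an $a$-free one. In either case, finish by making $q(d)$ miss $a$.

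This takes at most three quiet moves, involving only $a$, $d$ and $m(p)$. A vertex equals $q(d)$ for at most two colors $d$. So there are at least $(1/2-O(\varepsilon))k$ distinct vertices $q(d)$.

It remains to control the color of the edge from $z\in\{u,x\}$ to $q(d)$.

- It is never $d$, because $y_d$ misses $d$ and the $d$-edge at $p$ leads to $y\neq z$.
- It is $a$ for at most one vertex $q(d)$.
- It can be $m(p)$ only if $q(d)=y_d$.

Call a pair $(y',d)$ *degenerate* if $d$ is usable for $y'$ and one of the edges $uy_d$, $xy_d$ has color $m(d(y'))$. Given $d$ and the edge, its color determines the fresh vertex $d(y')$, and hence $y'$. So there are at most $2k$ degenerate pairs. One of the vertices $q(d)$, say $y'$, therefore lies in at most five of them.

Make $y'$ miss $a$ as above. These are the initial moves of the lemma. Now repeat the construction from the central vertex $y'$. A pair $(y',d)$ that is degenerate now was degenerate before, because the classes of its two fresh colors are unchanged. After discarding $O(1)$ outcomes, we obtain $R$. □

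### A.7 PROOF OF LEMMA 4

**Claim C.** *Consider a state and a fan with $O(t)$ vertices whose last vertex $x_r$ is central. There are $O(1)$ moves that keep the fan and make some central outer vertex miss a color missing at $u$.*

*Proof.* We are done as soon as a central outer vertex is $a$-free, so assume that this never happens below. The word "outer" always refers to the given fan.

Continue the sequence by $x_{j+1}=\beta_j(u)$ and $\beta_{j+1}=m(x_{j+1})$ for as long as $x_j$ is central. The new central vertices are $a$-tied, so they miss distinct outer colors. Hence the next vertex always exists and no vertex repeats. Since $u$ has finite degree, we reach a central vertex $y=x_j$ followed by a non-central outer vertex $q=x_{j+1}$.

We first arrange that $q$ is $a$-free. Suppose that it is $a$-tied. It has more than $3\varepsilon k-1$ neighbors outside $X$. At most $\varepsilon k+O(t)$ of them are $a$-tied, because there are at most $k$ tied vertices and these include all outer vertices of $X$. At most $\varepsilon k+O(t)$ edges at $q$ have a color that is not fresh. So $q$ has an $a$-free outer neighbor $z\notin X\cup\{y\}$ such that $qz$ has a fresh color $d$.

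Make $z$ miss $a$. If $q$ is still tied, pull $z$ into $q$. Then $q$ and $y_d$ both miss $d$. The central vertex $y_d$ is tied, so $q$ is free.

Now make $q$ miss $a$. No edge at $u$ has changed. The vertex $y$ still misses $\beta_j$, since it is in the fan or was $a$-tied throughout. Recolor $uq$ with $a$, so that $u$ also misses $\beta_j$. The given fan is intact, so Lemma 1 shows that $y$ is outer. □

Next we move the uncolored edge so that both its ends are central. By Lemma 2, the initial fan has central vertices $x_i,x_j$ with $i<j$. Shift to $x_i$ and rename it $v$. We now have a fan from $v$ to $x=x_j$.

Apply Claim C, call the shared color $a$, and apply Lemma 3. Since $v$ and $x$ are central, some $q\in R$ is joined to $x$ by a fresh color $g$ for which $w=g(v)$ is fresh. Make $q$ miss $a$ without involving $g$, and pull it into $x$. Then uncolor $vw$.

Both $v$ and $x$ now miss $g$. For one of them, say $z$, the $(a,g)$-chain from $z$ avoids $u$. Swap this chain, so that $z$ misses $a$. The swap involves none of the colors on the edges from $u$ to the fan. We can therefore shift to $z$ and give $uz$ the color $a$.

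The only uncolored edge is now $vw$, and both its ends are central. Apply Claim C to a one-vertex fan at this edge. The result is a position, reached by $O(t)$ moves. □
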